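# Cascade: A Nearly Optimal Multi-Level Asynchronous Approach for Smooth Risk Minimization with Random Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Earlier solvers for distributed risk minimization, such as Hybrid-DCA, let the master proceed without the slowest nodes. In this paper we determine how much time this can save. Each of $K\ge3$ nodes holds a convex part of a smooth, $\ell_2$-regularized objective, and $\kappa$ is the condition number of the *whole* objective. Jobs cannot be interrupted or moved, and their durations are i.i.d. with finite mean. The answer is governed by $H$, a truncated *cubic* mean of the job time. We give an algorithm with nested partial barriers that, given $H$, reaches accuracy $\epsilon$ in expected time $K^{o(1)}H\sqrt\kappa\log(1/\epsilon)$. Conversely, for $\kappa\ge256$ and sufficiently small $\epsilon$, every randomized algorithm that uses value, gradient and proximal oracles needs time $\Omega(H\sqrt\kappa\log(1/\epsilon)/\log K)$ on some high-dimensional ridge regression problem. In this worst-case setting, finite variance of the job time does not prevent a slowdown polynomial in $K$, and the largest possible gain over synchronous methods is $K^{1/3\pm o(1)}$.

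**Keywords:** asynchronous algorithms, stragglers, distributed optimization, lower bounds

## 1 Introduction

Training sets that exceed the memory of one machine are split across a cluster, and a solver must then decide how long to wait for each node. We study this decision for the regularized risk minimization (RRM) problem
$$\min_{w\in\mathbb R^d}\;P(w):=\sum_{k=1}^K f_k(w)+\frac\lambda2\|w\|^2, \tag{1}$$
where $K\ge3$ and only node $k$ can evaluate $f_k$. Let $w^*$ be the minimizer. We call $w$ an *$\epsilon$-solution* if $\|w-w^*\|^2\le\epsilon\|w^*\|^2$.

**Assumption 1 (Objective).** Each $f_k$ is convex and differentiable, and $\sum_kf_k$ has an $L$-Lipschitz gradient. We write $\kappa=L/\lambda\ge1$.

For linear predictors, $f_k(w)=\frac1n\sum_{i\in\mathcal I_k}\ell(x_i^\top w;y_i)$. With a 1-smooth loss one can take $L=\|X\|^2/n$, however the data matrix $X$ is partitioned. Here $\nabla f_k(w)=-\frac1n\sum_{i\in\mathcal I_k}\alpha_ix_i$ with $\alpha_i=-\ell'(x_i^\top w;y_i)$. A stored gradient is therefore a node's contribution to the shared vector of a dual method.

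**Assumption 2 (Cluster).** The master may launch a job on any idle node at any time. A job cannot be interrupted, and its result and duration become known when it ends. The durations are independent copies of a random variable $\tau>0$ with finite mean, whatever the content of the jobs. The master's own arithmetic takes no time.

The duration $\tau$ includes communication and any multi-core work inside the node. A synchronous accelerated method uses $O(\sqrt\kappa\log(1/\epsilon))$ rounds, and each round lasts as long as the slowest of $K$ jobs. Hybrid-DCA (Pal et al., 2016) waits for only part of the cluster. Its authors found experimentally that the time saved in each round was eventually lost to additional rounds. This raises the question: how much of the waiting time can any algorithm avoid?

We answer it in terms of one number. Put $b=\min\{\sqrt K,\sqrt\kappa\}$ and
$$\psi(u)=\begin{cases}u^3,&u\le b,\\ Ku,&u>b,\end{cases}\qquad H=\min\{h>0:\ \mathbb E\,\psi(\tau/h)\le1\}. \tag{2}$$
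The minimum exists because $\psi$ is nondecreasing and left-continuous. When $\kappa\ge K$ we have $\psi(u)=\min\{u^3,Ku\}$, so $H\le(\mathbb E\tau^3)^{1/3}$.

Under Assumptions 1 and 2, our contributions are:

1. an algorithm that is given $L,\lambda,H$, uses one gradient per job, and finds an $\epsilon$-solution in expected time $K^{o(1)}H\sqrt\kappa\log(1/\epsilon)$ (Theorem 1);
2. a lower bound $\Omega(H\sqrt\kappa\log(1/\epsilon)/\log K)$ for every job-time law and all randomized black-box algorithms, valid for $\kappa\ge256$, small $\epsilon$ and high dimension (Theorem 2);
3. the consequence that, in this setting, the largest gain from asynchrony is $K^{1/3\pm o(1)}$ (Corollary 3).

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

## 2 Related Work

**Sequential Algorithms.** We use the accelerated method of Nesterov (2004) and its tolerance of additive errors (Schmidt et al., 2011). We also use acceleration by inexact proximal steps (Monteiro and Svaiter, 2013; Lin et al., 2015).

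**Synchronous Distributed Algorithms.** CoCoA and CoCoA+ (Jaggi et al., 2014; Ma et al., 2015) trade local work for communication. Arjevani and Shamir (2015) showed that a broad class of methods needs order $\sqrt\kappa\log(1/\epsilon)$ rounds even with unlimited local work. These results count rounds and do not address their duration.

**Asynchronous Algorithms.** Hybrid-DCA combines CoCoA+, an asynchronous local solver, and the partial barrier of Zhang and Kwok (2014). Hannah and Yin (2017) argue for a logarithmic gain from asynchrony under exponential delays, assuming that the updated blocks are independent of the delays. For fixed node speeds and distinct local objectives, the optimal time has a term proportional to the time of the slowest node (Tyurin and Richtárik, 2023; Tyurin, 2026). Begunov and Tyurin (2026) show that synchronous SGD on a shared objective is often nearly optimal for sub-exponential job times.

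**Other Remedies for Stragglers.** Gradient coding replicates the data (Tandon et al., 2017). MindFlayer SGD handles heavy tails by aborting and restarting jobs (Maranjyan et al., 2024). Neither remedy is available in our model.

To our knowledge, the optimal time under Assumptions 1 and 2 has not been determined before. Our algorithm takes from Hybrid-DCA the idea of feeding one asynchronous solver with the output of another, and repeats it over many time scales. Our lower bound builds on Nesterov's chain and on random rotations (Woodworth and Srebro, 2016; Chewi et al., 2023). Its new part is a gadget that depends on up to $s^2-1$ nodes but costs only as much conditioning as $O(s)$ links of a chain. This trade was suggested by quantum search (Grover, 1996).

## 3 Algorithm

The algorithm solves a hierarchy of subproblems that become better conditioned toward the bottom. Each level has its own deadline. A node that misses the deadline is replaced by a stored gradient until the current subproblem ends. The parameters are
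$$\beta=2e^{\sqrt{\log K\log\log K}},\quad \eta=\frac1{200\beta},\quad m=\Big\lceil4\beta\log\frac{100\beta^2}{\eta}\Big\rceil,\quad \rho=\frac{\eta^4}{500},\quad\bar\sigma=\frac L{b^2}.$$
Let $J$ be the least integer with $\beta^{2J}(\lambda+\bar\sigma)\ge16L/\eta^2$. Level $j\in\{0,\dots,J\}$ has modulus and deadline
$$\mu_j=\beta^{2(J-j)}(\lambda+\bar\sigma),\qquad T_j=m^jH/\rho .$$

### 3.1 Asynchronous solution of a subproblem

For $S\subseteq[K]$ write $f_S=\sum_{k\in S}f_k$. A *level-$j$ subproblem* is to minimize $f_S+Q$, where $Q$ is a quadratic with Hessian $\mu_jI$ that the master knows. The solver receives a point $x$ and gradient estimates $g=(g_k)_{k\in S}$, and improves both. All nodes of $S$ are idle when a call begins. Late replies are discarded.

> **Algorithm 1:** $\mathrm{Solve}_j(S,Q,x,g)$
>
> **If $j=0$:** send $x'=\arg\min_w\{\langle\sum_{k\in S}g_k,w\rangle+Q(w)\}$ to the nodes of $S$ and wait for time $T_0$. Return $x'$ and $g'$, where $g'_k=\nabla f_k(x')$ if node $k$ has replied and $g'_k=g_k$ otherwise.
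>
> **If $j\ge1$:** set $\sigma=\mu_{j-1}-\mu_j$, $x_0=z_0=x$, $g^0=g$ and $S_0=S$. For $t=0,\dots,m-1$:
>
> 1. $y_t=(\beta x_t+z_t)/(\beta+1)$.
> 2. $Q_t(w)=Q(w)+\sum_{k\in S\setminus S_t}\langle g_k,w\rangle+\frac\sigma2\|w-y_t\|^2$.
> 3. $(x_{t+1},g^{t+1})=\mathrm{Solve}_{j-1}(S_t,Q_t,y_t,(g^t_k)_{k\in S_t})$.
> 4. $z_{t+1}=x_t+\beta(x_{t+1}-x_t)$.
> 5. Wait for time $T_j$. Let $S_{t+1}$ be the set of idle nodes in $S_t$.
>
> Return $x_m$ and $g'$, where $g'_k=g^m_k$ on $S_m$ and $g'_k=g_k$ on $S\setminus S_m$.

A node dropped inside a call of level $j-1$ rejoins if it meets the longer deadline $T_j$.

### 3.2 Merging the solutions at the master

The outer loop is the method of Monteiro and Svaiter with restarts. A *full round* waits until all nodes are idle and then collects one gradient from each.

> **Algorithm 2:** Cascade
>
> Start with $x=0$ and run $\lceil\log_2(1/\epsilon)\rceil$ phases. In each phase, set $z=x$ and $A=0$, and repeat the following $\lceil\sqrt{8\bar\sigma/\lambda}\rceil$ times.
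>
> 1. Let $a>0$ solve $\bar\sigma a^2=A+a$, and put $y=(Ax+az)/(A+a)$.
> 2. Set $x=y$. Obtain $g_k=\nabla f_k(y)$ in a full round.
> 3. Set $(x,g)=\mathrm{Solve}_J([K],\frac\lambda2\|\cdot\|^2+\frac{\bar\sigma}2\|\cdot-y\|^2,x,g)$. Compute $\nabla P(x)$ in a full round, without changing $g$. Repeat this step until $\|\nabla P(x)+\bar\sigma(x-y)\|\le\bar\sigma\|x-y\|$.
> 4. Set $z=z-a\nabla P(x)$ and $A=A+a$.
>
> Output $x$.

**Example.** The following informal count explains the cube. Suppose that a job is almost instantaneous, except that with probability $q$ it takes time $\Lambda$. A subproblem with condition number $s^2$ needs about $s$ rounds, in which a fraction $sq$ of the nodes gets stuck. Freezing a random fraction $p$ of the gradients causes relative squared error about $ps^2$. We can therefore afford $s\approx q^{-1/3}$ rounds for each wait of length $\Lambda$. The cost per round is $\Lambda q^{1/3}\approx(\mathbb E\tau^3)^{1/3}$.

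## 4 Convergence Analysis

We first bound the error of a subproblem solution and then the time to solve (1). Complete proofs are in the appendix.

### 4.1 Accuracy of a subproblem solution

Let $D_S(x,y)=f_S(x)-f_S(y)-\langle\nabla f_S(y),x-y\rangle$, and let $\nabla\mathbf f(x)$ be the tuple $(\nabla f_k(x))_k$. For a tuple $\Delta$ of vectors define
$$|\Delta|_S=L^{-1/2}\max_{N\subseteq S}\Big\|\sum_{k\in N}\Delta_k\Big\| .$$
This is a norm on tuples indexed by $S$. It is monotone and subadditive in $S$.

**Lemma 1.**

(a) $|\nabla\mathbf f(x)-\nabla\mathbf f(y)|_S^2\le2D_S(x,y)\le L\|x-y\|^2$.

(b) If $\Delta$ is fixed and a random set $N\subseteq S$ contains each node with probability at most $p$, then $\mathbb E|\Delta|_N^2\le7p\,|\Delta|_S^2$.

For a level-$j$ subproblem with minimizer $\hat w$, define
$$\mathrm{Err}(x,g)=\sqrt{\mu_j}\,\|x-\hat w\|+|g-\nabla\mathbf f(\hat w)|_S .$$

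**Lemma 2.** Conditionally on everything before the call, the output of $\mathrm{Solve}_j(S,Q,x,g)$ satisfies
$$\mathbb E\,\mathrm{Err}(x',g')^2\le\eta^2\,\mathrm{Err}(x,g)^2 .$$

The difficulty is that the iterates depend on which nodes are stuck. The proof separates the effect of dropping a node into two parts. The first lowers the optimality gap at every point and keeps the minimizer, so it cannot harm the accelerated method. The second is a linear perturbation that is measured only at the fixed point $\hat w$.

### 4.2 Time to a global solution

**Theorem 1.** Under Assumptions 1 and 2, for $0<\epsilon\le1/2$, Algorithm 2 outputs an $\epsilon$-solution with probability one. Its expected running time is at most
$$e^{C\sqrt{\log K\log\log K}}\;H\sqrt\kappa\,\log(1/\epsilon).$$

The proof uses only the law of each duration given the durations from earlier rounds. Jobs launched in the same round may therefore be arbitrarily dependent.

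## 5 Waiting Cost Analysis

We now show that this much waiting is nearly necessary. A *black-box algorithm* makes at most $B$ adaptive oracle calls in each job, where $B$ is any fixed number. A call at node $k$ specifies $w$ and $a>0$, and returns $f_k(w)$, $\nabla f_k(w)$ and $\mathrm{prox}_{af_k}(w)$. The algorithm is otherwise arbitrary and may be randomized.

By Moreau's identity, this class includes exact solution of the CoCoA+ subproblem. It does not include methods that inspect individual examples.

### 5.1 The hard problem

Fix integers $2\le s\le\sqrt\kappa/8$ and $G\ge1$. Let $\mathcal C_g=(\mathbb R^{s^2})^{\otimes(g-1)}$. A *tree* has $G$ stages. Stage $g$ has the variables
$$u_{g,1},\dots,u_{g,s}\in\mathcal C_g,\qquad c_g=\sum_{j=0}^{s^2-1}c_{g,j}\otimes e_j\in\mathcal C_{g+1}.$$
Its input is $u_{g,0}=c_{g-1}/\sqrt s$, except that $u_{1,0}=1$. It has the following residuals.

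| Name | Residual | Assigned to node |
|---|---|---|
| link $i$, for $1\le i\le s$ | $u_{g,i-1}-u_{g,i}$ | $k_{g,i}$ |
| fork | $u_{g,s}/\sqrt s-\frac1s\sum_jc_{g,j}$ | $k_{g,s+1}$ |
| veto $j$, for $1\le j<s^2$ | $c_{g,j}$ | $k'_{g,j}$ |

The *base problem* contains one tree, on separate variables, for every choice of the labels $k_{g,i},k'_{g,j}\in[K]$. The function $f_k$ is half the sum of the squared norms of the residuals assigned to $k$, and $\lambda=4/\kappa$. Up to scaling, this is ridge regression with the data split equally.

The fork sends the signal into $s^2$ identical subtrees, and all but one are vetoed. Intuitively, a vetoed subtree cannot be separated from the true one until the node holding its veto has answered.

**Lemma 3.** The base problem satisfies Assumption 1 with $L=4$. Put $\gamma=48s/\sqrt\kappa\le6$. In each tree the minimizer has squared norm at most $\kappa/4$. Its part $c_g^*$ satisfies $\|c^*_g\|^2\ge e^{-\gamma g}$ and is a multiple of $\xi_1\otimes\dots\otimes\xi_g$. Here the $\xi_g$ are unit vectors for which
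$$\pi_g:=\langle\xi_g,(e_0-e_j)/\sqrt2\rangle^2$$
is the same for all $j\ge1$ and is at least $1/5$.

### 5.2 Progress under a fixed schedule

Fix a schedule in which every node finishes infinitely many jobs. Number the jobs in the order in which they finish, and let $k(i)$ be the node of job $i$. Put $W_0=\{0\}$. Let $W_i$ be the smallest subspace that contains $W_{i-1}$ and $\nabla f_{k(i)}(0)$ and is invariant under $\nabla^2f_{k(i)}$.

We compare $W_i$ with a random walk. Let $\mathrm{next}(k,i)$ be the least $i'\ge i$ with $k(i')=k$. For every $g\ge1$ draw independent uniform labels and an independent coin with heads probability $\pi_g$, where $\pi_g=1/5$ for $g>G$. Starting from $\Theta_0=1$, stage $g$ of the walk is
$$\theta_0=\Theta_{g-1},\qquad \theta_i=\mathrm{next}(k_{g,i},\theta_{i-1})\quad(1\le i\le s+1), \tag{3}$$
$$\Theta_g=\begin{cases}\max_j\mathrm{next}(k'_{g,j},\theta_{s+1})&\text{on heads},\\ \theta_{s+1}&\text{on tails}.\end{cases}$$
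Let $p(i)=\#\{g\ge1:\Theta_g\le i\}$ and $\Phi(i)=\mathbb E\,e^{-\gamma p(i)}$. The expectation is over the labels and coins only.

**Lemma 4.** $\ \mathrm{dist}(w^*,W_i)^2\ge\dfrac{4e^{-6}}\kappa\big(\Phi(i)-e^{-\gamma G}\big)\|w^*\|^2$.

**Lemma 5.** Let $i\le i'\le i''$ with $i'-i\le R+K$, where $R$ is a positive integer. Suppose that $z\ge1$ nodes run none of the jobs $i'+1,\dots,i''$. With $\chi=\frac15\big(1-(1-z/K)^{s^2-1}\big)$,
$$\log\frac{\Phi(i)}{\Phi(i'')}\le\gamma\Big(4+\frac{8(R+K)}{Ks}\Big)+\min\Big\{\frac\gamma\chi,\ \log\frac1\chi\Big\}.$$

### 5.3 The lower bound

**Theorem 2.** Fix $K\ge3$, $\kappa\ge256$ and a job-time law as in Assumption 2. There is $\epsilon_0>0$, depending on these, with the following property. For every $\epsilon\le\epsilon_0$ and every black-box algorithm, there is a ridge regression problem satisfying Assumption 1 with this $\kappa$ on which the probability of outputting an $\epsilon$-solution by time
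$$\frac{c}{\log K}\,H\sqrt\kappa\,\log(1/\epsilon)$$
is at most $1/4$.

The problem is fixed before the job times are drawn. Its dimension depends on $K,\kappa,\epsilon,B$ and the law of $\tau$.

## 6 Comparison with Synchronous Algorithms

**Corollary 3.** For $\kappa\ge256$ and sufficiently small $\epsilon$, no black-box algorithm improves the worst-case time of synchronous accelerated gradient descent by more than a factor $O(K^{1/3}\log K)$. If also $\kappa\ge K$ and $\mathbb P(\tau>t)=t^{-3}$ for $t\ge1$, then Cascade improves on every synchronous black-box algorithm by a factor $K^{1/3-o(1)}$.

More generally, let $\mathbb P(\tau>t)=t^{-a}$ for $t\ge1$, with $a$ fixed, and let $\kappa\ge K$. The table gives the worst-case time divided by $\sqrt\kappa\log(1/\epsilon)$, up to factors $K^{o(1)}$.

| Tail index | Synchronous | Optimal | Gain |
|---|---|---|---|
| $1<a<3$ | $K^{1/a}$ | $K^{(3-a)/(2a)}$ | $K^{(a-1)/(2a)}$ |
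| $a\ge3$ | $K^{1/a}$ | $1$ | $K^{1/a}$ |

For $2<a<3$ the job time has finite variance, yet every black-box algorithm slows down polynomially as the cluster grows.

## 7 Conclusions

For smooth RRM with i.i.d. uninterruptible jobs, a truncated cubic mean of the job time determines the worst-case black-box complexity at high accuracy, up to a factor $K^{o(1)}$. Nested partial barriers attain this complexity.

The result is theoretical. The constants are large, we report no experiments, and for light tails Theorem 1 does not improve on synchronous methods. It remains open whether the factor $K^{o(1)}$ can be removed, and whether access to individual examples can beat the lower bound.

## Appendix A. Proof of the accuracy of a subproblem solution

### A.1 Proof of Lemma 1

For $N\subseteq S$, convexity gives $0\le D_N\le D_S\le D_{[K]}\le\frac L2\|x-y\|^2$. A convex function whose Bregman divergence obeys this bound satisfies $\|\nabla f_N(x)-\nabla f_N(y)\|^2\le2LD_N(x,y)$ (Nesterov, 2004, Theorem 2.1.5). This proves (a).

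For (b) we use the Pietsch factorization theorem (see Tropp, 2009). For vectors $\Delta_k$ in a Euclidean space, it gives a probability vector $(q_k)$ such that for all real $a_k$,
$$\Big\|\sum_ka_k\Delta_k\Big\|^2\le\frac\pi2\,\max_{\pm}\Big\|\sum_k\pm\Delta_k\Big\|^2\,\sum_kq_ka_k^2 .$$
A signed sum is a difference of two subset sums, so the maximum is at most $4L|\Delta|_S^2$. Taking $(a_k)$ to be the indicator of a subset of $N$ gives $|\Delta|_N^2\le2\pi|\Delta|_S^2\sum_{k\in N}q_k$. Now take expectations. ∎

### A.2 Proof of Lemma 2

We use induction on $j$. Write $\mu=\mu_j$, $\Delta=g-\nabla\mathbf f(\hat w)$ and $E=\mathrm{Err}(x,g)$. For a random variable $Y$, write $\|Y\|_2=(\mathbb EY^2)^{1/2}$, conditionally on the past.

**The dropped nodes.** Let $N$ be the set of late nodes if $j=0$, and $N=S\setminus S_m$ otherwise. A node in $N$ started, during this call, a job longer than $T_j$. Each node starts at most $m^j$ jobs in the call. Since $\psi(u)\ge\min\{u^3,Ku\}$, Markov's inequality gives
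$$\mathbb P(k\in N)\le\frac{m^j}{\psi(m^j/\rho)}\le\rho\max\{m^{-2j},K^{-1}\}.$$
Also $L/\mu\le\min\{m^{2j},K\}$, because $\mu_0\ge L$, $m\ge\beta$ and $\mu_J\ge L/K$. Put $\delta=\max\{1,\sqrt{L/\mu}\}\,|\Delta|_N$. Lemma 1(b) gives
$$\|\delta\|_2\le\sqrt{7\rho}\,E\le0.12\,\eta^2E. \tag{4}$$

**Level zero.** The optimality conditions for $x'$ and $\hat w$ give $\mu\|x'-\hat w\|\le\sqrt L\,E$. Since $\mu\ge16L/\eta^2$, we have $\sqrt\mu\|x'-\hat w\|\le\eta E/4$. By Lemma 1(a),
$$|g'-\nabla\mathbf f(\hat w)|_S\le\sqrt L\|x'-\hat w\|+\delta\le\eta E/4+\delta.$$
Together with (4), this proves the case $j=0$.

**An ideal sequence of functions.** Let $j\ge1$ and $\theta=1/\beta\le1/2$. Define
$$M_t(y)=\min_w\Big\{D_{S_t}(w,\hat w)+\frac\mu2\|w-\hat w\|^2+\frac\sigma2\|w-y\|^2\Big\}, \tag{5}$$
and let $p_t$ attain the minimum for $y=y_t$. As a Moreau envelope, $M_t$ is $\sigma$-smooth and strongly convex with modulus $\sigma\mu/(\sigma+\mu)=\sigma\theta^2$. Moreover, $p_t=y_t-\nabla M_t(y_t)/\sigma$.

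Every $M_t$ has minimum value $0$ at $\hat w$, and $M_{t+1}\le M_t$ because $S_{t+1}\subseteq S_t$. From $\|\nabla M_t\|^2\le2\sigma M_t$ it follows that $\sqrt{M_t}$ is $\sqrt{\sigma/2}$-Lipschitz. We track three quantities:
$$\varphi_t^2=M_t(x_t)+\tfrac{\sigma\theta^2}2\|z_t-\hat w\|^2,\qquad \zeta_t=|g^t-\nabla\mathbf f(\hat w)|_{S_t},$$
$$o_t=\sqrt{\mu_{j-1}}\|x_{t+1}-p_t\|+|g^{t+1}-\nabla\mathbf f(p_t)|_{S_t}.$$

**One accelerated step.** For every $v$, smoothness and strong convexity give
$$M_t(p_t)+\tfrac\sigma2\|v-p_t\|^2\le M_t(v)+\tfrac{\sigma(1-\theta^2)}2\|v-y_t\|^2 .$$
Take $v=(1-\theta)x_t+\theta\hat w$, and put $z^+=x_t+\beta(p_t-x_t)$. Then $v-p_t=\theta(\hat w-z^+)$ and $v-y_t=\theta\big(\hat w-\frac{z_t+\theta x_t}{1+\theta}\big)$. Hence
$$M_t(v)\le(1-\theta)M_t(x_t)-\tfrac{\sigma\theta^3(1-\theta)}2\|x_t-\hat w\|^2,$$
$$\|v-y_t\|^2\le\tfrac{\theta^2}{1+\theta}\big(\|z_t-\hat w\|^2+\theta\|x_t-\hat w\|^2\big).$$
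Combining these inequalities gives $M_t(p_t)+\frac{\sigma\theta^2}2\|z^+-\hat w\|^2\le(1-\theta)\varphi_t^2$.

Replacing $(p_t,z^+)$ by $(x_{t+1},z_{t+1})$ changes the square root of each of the two terms by at most $\sqrt{\sigma/2}\|x_{t+1}-p_t\|$. Replacing $M_t$ by $M_{t+1}$ can only decrease the first term. Therefore
$$\varphi_{t+1}\le(1-\theta/2)\varphi_t+o_t. \tag{6}$$

Next, $\|y_t-x_t\|\le\theta(\|z_t-\hat w\|+\|x_t-\hat w\|)$, so $\sqrt{M_t(y_t)}\le3\varphi_t$. All three terms in (5) are nonnegative, and $\sigma\ge\frac34\mu_{j-1}$. With Lemma 1(a) we obtain
$$\sqrt{\mu_{j-1}}\|y_t-p_t\|\le5\varphi_t,\qquad|\nabla\mathbf f(p_t)-\nabla\mathbf f(\hat w)|_{S_t}\le5\varphi_t,\qquad\zeta_{t+1}\le o_t+5\varphi_t. \tag{7}$$

**The recursive call.** We have $\nabla f_S(\hat w)+\nabla Q(\hat w)=0$. So, up to a constant, $f_{S_t}+Q_t$ is the function minimized in (5) at $y=y_t$, plus $\langle e,w\rangle$ with $e=\sum_{k\in S\setminus S_t}\Delta_k$. Since $S\setminus S_t\subseteq N$, we have $\|e\|\le\sqrt\mu\,\delta$. The minimizer $\tilde p$ of $f_{S_t}+Q_t$ satisfies
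$$\langle\nabla f_{S_t}(\tilde p)-\nabla f_{S_t}(p_t),\tilde p-p_t\rangle+\mu_{j-1}\|\tilde p-p_t\|^2=-\langle e,\tilde p-p_t\rangle .$$
Thus $\|\tilde p-p_t\|\le\|e\|/\mu_{j-1}$ and $D_{S_t}(\tilde p,p_t)\le\|e\|^2/(4\mu_{j-1})$. Measuring the level-$(j-1)$ error from $p_t$ in place of $\tilde p$ therefore changes it by at most $2\theta\delta$.

By (7), the input error of the recursive call is at most $10\varphi_t+\zeta_t+2\theta\delta$. The induction hypothesis and the tower property give
$$\|o_t\|_2\le\eta\big(10\|\varphi_t\|_2+\|\zeta_t\|_2\big)+3\theta\|\delta\|_2. \tag{8}$$

**Conclusion.** Put $V_t=\|\varphi_t\|_2+4\eta\|\zeta_t\|_2$. Since $\eta=\theta/200$, inequalities (6)–(8) yield
$$V_{t+1}\le(1-\theta/4)V_t+4\theta\|\delta\|_2.$$
Also $\varphi_0^2\le\sigma\|x-\hat w\|^2$, so $V_0\le\beta E$. Hence $V_m\le e^{-m/(4\beta)}\beta E+16\|\delta\|_2$.

Strong convexity gives $\sqrt\mu\|x_m-\hat w\|\le2\varphi_m$, so the output error is at most $2\varphi_m+\zeta_m+\delta$. Its root mean square is at most
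$$50\beta V_m+\|\delta\|_2\le50\beta^2e^{-m/(4\beta)}E+801\beta\|\delta\|_2\le\eta E,$$
by the choice of $m$ and by (4). ∎

## Appendix B. Proof of Theorem 1

**Correctness.** Consider one outer iteration, with new values $x',z',A'$, and let $v=\nabla P(x')$. By convexity, the quantity $A(P(x)-P(w^*))+\frac12\|z-w^*\|^2$ increases by at most
$$A'\langle v,x'-y\rangle+\frac{a^2}2\|v\|^2=\frac{A'}{2\bar\sigma}\Big(\|v+\bar\sigma(x'-y)\|^2-\bar\sigma^2\|x'-y\|^2\Big)\le0 .$$
After $t$ iterations, $A\ge t^2/(4\bar\sigma)$. By strong convexity, $\|x-w^*\|^2$ has then been multiplied by at most $4\bar\sigma/(\lambda t^2)$. So each phase at least halves it, and the output is an $\epsilon$-solution. There are $O(b^{-1}\sqrt\kappa\log(1/\epsilon))$ outer iterations.

**Number of calls.** Let $\hat w$ minimize the subproblem in Step 3. Its gradient is Lipschitz with constant $L+\mu_J\le(b^2+2)\bar\sigma$. The test therefore succeeds once $\|x-\hat w\|\le\|y-\hat w\|/(b^2+3)$.

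The initial error is at most $\sqrt{\mu_J}(1+b)\|y-\hat w\|$. By Lemma 2 and Markov's inequality, more than $i$ calls are needed with probability at most $\eta^{2i}(1+b)^2(b^2+3)^2$. The expected number of calls per outer iteration is thus $O(\log K)$.

**Time per call.** The waits at each level add up to at most $m^{J+1}H/\rho$. So $\mathrm{Solve}_J$ takes time at most $(J+1)m^{J+1}H/\rho$.

By (2), $\mathbb E[\tau;\tau>bH]\le H/K$. Waiting for a set of launched jobs takes at most $bH$ plus the sum of those durations that exceed $bH$. A call launches at most $Km^j$ jobs, so the full round that follows it takes expected time at most $(2b+m^J+1)H$. The round in Step 2 obeys the same bound. These estimates hold conditionally on the past at the start of the call.

Finally, $\beta^J\le800\beta^2b$, $m\le C\beta\log\beta$ and $J\le C(1+\log K/\log\beta)$. The total expected time is at most
$$\beta^{C}(C\log\beta)^J\,(\log K)^2\,H\sqrt\kappa\log(1/\epsilon).$$
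The choice of $\beta$ gives the stated bound. ∎

## Appendix C. Proof of the lower bound

### C.1 Proof of Lemma 3

Apply $\|x-y\|^2\le2\|x\|^2+2\|y\|^2$ to the links and forks, and note that $\|\frac1s\sum_jc_{g,j}\|\le\|c_g\|$. In the quadratic form of the Hessian, each $\|u_{g,i}\|^2$ then has coefficient at most $4$, and each $\|c_g\|^2$ at most $2+1+2/s\le4$. So $L=4$ is valid. The objective of a tree equals $1/2$ at zero, so its minimizer has squared norm at most $1/\lambda=\kappa/4$.

Put $\omega=\sqrt\lambda$, so that $s\omega\le1/4$. Each coordinate of $u_{g,0}$ feeds a separate copy of stages $g,\dots,G$. With scalar input $x$, the minimizer of such a copy is linear in $x$. Write its value, including regularization, as $Y_gx^2/2$, with $Y_{G+1}=0$. Let $y_g=Y_{g+1}+s\lambda$.

Within one copy of stage $g$, write $p_j=c_{g,j}/\sqrt s$ and $y=y_g$. Given $u_s$, the $p_j$ minimize
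$$\frac1{2s}\Big(u_s-\sum_jp_j\Big)^2+\frac y2p_0^2+\frac{y+s}2\sum_{j\ge1}p_j^2 .$$
With $Z=s+\frac1y+\frac{s^2-1}{y+s}$, the minimum is $u_s^2/(2Z)$. It is attained at
$$p_0=\frac{u_s}{yZ},\qquad p_j=\frac{y}{y+s}\,p_0\quad(j\ge1).$$
If the terms beyond $u_i$ contribute $au_i^2/2$, then minimizing over $u_i$ gives $u_i=u_{i-1}/(1+a+\lambda)$. The coefficient passed to $u_{i-1}$ is at most $a+\lambda$. Hence
$$y_{g-1}\le\frac1Z+2s\lambda\le\frac{y_g}{1+sy_g}+2s\lambda .$$
We have $y_G=s\lambda\le4\omega$ and $\frac{4\omega}{1+4s\omega}\le4\omega-8s\lambda$. By backward induction, all $y_g$ and all the numbers $a+\lambda$ are at most $4\omega$. Therefore
$$p_0/x\ge(1+4\omega)^{-s}(1+8s\omega)^{-1}\ge e^{-12s\omega}=e^{-\gamma/2}.$$
The coordinate of $c_g^*$ along $e_0^{\otimes g}$ now gives $\|c_g^*\|^2\ge e^{-\gamma g}$.

Linearity gives the product form, with $\xi_g$ proportional to $(1,\delta,\dots,\delta)$ and $\delta=y_g/(y_g+s)\le s^{-2}\le1/4$. Thus
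$$\pi_g=\frac{(1-\delta)^2}{2(1+(s^2-1)\delta^2)}\ge\frac{9/16}{5/2}>\frac15 .\qquad∎$$

### C.2 Proof of Lemma 4

We choose an orthonormal basis that depends on the schedule, and give each coordinate a *time*. Fix a tree. We build bases $\mathcal B_g$ of $\mathcal C_g$ recursively, starting from $\mathcal B_1=\{1\}$ with time $1$.

Let $v\in\mathcal B_g$ have time $\theta_0$, and define $\theta_1,\dots,\theta_{s+1}$ by (3). The coordinate $\langle u_{g,i},v\rangle$ gets time $\theta_i$. Let $j^*$ maximize $\mathrm{next}(k'_{g,j},\theta_{s+1})$. Complete $h^*=(e_0-e_{j^*})/\sqrt2$ to an orthonormal basis of $\mathbb R^{s^2}$, and put $v\otimes h$ into $\mathcal B_{g+1}$ for each $h$ in this basis.

The vector $v\otimes h^*$ gets time $\mathrm{next}(k'_{g,j^*},\theta_{s+1})$. The other vectors $v\otimes h$ get time $\theta_{s+1}$. The coordinates of $c_g$ inherit these times.

Expand the squared norm of each residual of stage $g$ in the basis $\mathcal B_g$. This does not change any $f_k$. The all-ones vector and every $e_j$ with $j\notin\{0,j^*\}$ are orthogonal to $h^*$. Hence, in each scalar residual held by node $k$, the coordinates either have a common time or have two times of the form $\theta$ and $\mathrm{next}(k,\theta)$.

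If $k=k(i)$, then $\theta\le i$ exactly when $\mathrm{next}(k,\theta)\le i$. The span of the coordinates with time at most $i$, over all trees, is therefore invariant under $\nabla^2f_{k(i)}$. It also contains $\nabla f_{k(i)}(0)$, which involves only variables $u_{1,1}$ with $k_{1,1}=k(i)$. By induction this span contains $W_i$.

Now choose a uniformly random tree, and choose $h_1,h_2,\dots$ successively from the bases above with probabilities $\langle\xi_g,h_g\rangle^2$. By Lemma 3, the vector $v=h_1\otimes\dots\otimes h_g$ is chosen with probability $\langle c_g^*,v\rangle^2/\|c_g^*\|^2$. Its time has the law of $\Theta_g$. All trees have the same minimizer, so
$$\frac{\mathrm{dist}(w^*,W_i)^2}{\|w^*\|^2}\ge\frac4\kappa\sum_{g=1}^Ge^{-\gamma g}\,\mathbb P(\Theta_g>i)\ge\frac4\kappa\,\mathbb E\big[e^{-\gamma(p(i)+1)};\,p(i)<G\big].$$
Since $\gamma\le6$, the lemma follows. ∎

### C.3 Proof of Lemma 5

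Put $R'=R+K$. Condition on $p(i)=p$ and on stages $1,\dots,p+1$, which determine this event. Then $\Theta_{p+1}>i$, and the later labels and coins keep their original law.

Let $G_1$ count the stages $g\ge p+2$ with $\Theta_g\le i'$. If $G_1\ge l$, then $ls$ fresh link labels match the nodes of a nondecreasing sequence of jobs in $(i,i']$. We use the bound $\binom{R'+n-1}{n}x^n\le(1-x)^{-R'}$ with $n=ls$ and $x=3/(2K)$. It gives
$$\mathbb P(G_1\ge l)\le\binom{R'+ls-1}{ls}K^{-ls}\le e^{3R'/K}(2/3)^{ls}.$$
Summing the minimum of this bound and $1$ over $l\ge1$ gives $\mathbb EG_1\le2+8R'/(Ks)$.

The index $p+2+G_1$ is a stopping time for the sequence of stages, and that stage ends after $i'$. Each later stage has, with conditional probability at least $\chi$, both heads and a veto on one of the $z$ absent nodes. Such a stage ends after $i''$. Let $G_2\ge1$ count the later stages up to and including the first such stage. Then
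$$p(i'')\le p+1+G_1+G_2.$$
Conditionally on all earlier stages, $\mathbb EG_2\le1/\chi$ and $\mathbb P(G_2=1)\ge\chi$. Hence $\mathbb Ee^{-\gamma G_2}\ge\max\{e^{-\gamma/\chi},\chi e^{-\gamma}\}$. Apply Jensen's inequality to $G_1$ and average over the initial conditioning. ∎

### C.4 Proof of Theorem 2

**Step 1: parameters.** Put $h=H/2$, so that $\mathbb E\psi(\tau/h)>1$. We choose $u\in[1,2b)$ and integers $z,R$ such that the $z$-th largest of $R$ independent durations, denoted $Y$, satisfies
$$\mathbb EY\ge uh/4. \tag{9}$$
At least one of the following two cases holds.

*Case 1: $K\,\mathbb E[\tau;\tau>bh]\ge h/2$.* Take $u=b$, $z=1$ and $R=\lceil Kb\rceil$. If $R\,\mathbb P(\tau>bh)\ge1/2$, then $\mathbb P(Y>bh)\ge1-e^{-1/2}>1/4$. Otherwise, the events that exactly one duration exceeds $bh$ give $\mathbb EY\ge\frac R2\mathbb E[\tau;\tau>bh]\ge bh/4$.

*Case 2: $\mathbb E[\tau^3;\tau\le bh]\ge h^3/2$.* Durations up to $h/2$ contribute at most $h^3/8$. The rest lie in $O(\log K)$ intervals $(uh/2,uh]$, where $u\in[1,2b)$ is a power of two. So for one such $u$,
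$$q:=\mathbb P(\tau>uh/2)\ge\frac c{u^3\log K}.$$
Take $z=\lceil K/u^2\rceil\le\min\{K,5K/u^2\}$ and $R=\lceil z/q\rceil\le CKu\log K$. A binomial variable whose mean is at least the integer $z$ is at least $z$ with probability at least $1/2$. This gives (9).

In both cases take $s=\max\{2,\lfloor u/16\rfloor\}$. Then $u/32\le s\le2u$ and $s\le\sqrt\kappa/8$. In Case 2, and in Case 1 with $b=\sqrt K$, we have $s^2z\ge cK$ and hence $\chi\ge c$. In the remaining situation $u=\sqrt\kappa$ and $\chi\ge c/K$. So the bound of Lemma 5 is always at most
$$\bar\Delta:=Cu\log K/\sqrt\kappa .$$
Set $I=\lfloor\log(1/\epsilon)/(2\bar\Delta)\rfloor$ and $T=Iuh/8$. Choose $G$ so that $e^{-\gamma G}\le\sqrt\epsilon/2$. For small $\epsilon$, we have $T\ge cH\sqrt\kappa\log(1/\epsilon)/\log K$.

**Step 2: every scheduling rule is slow.** Only events up to time $T$ matter, so we may assume that all nodes are kept busy afterwards. Put $t_0=0$. Given $t_{l-1}$, mark the first $R$ jobs launched at or after $t_{l-1}$. Let $t_l$ be the time at which $R-z+1$ of them have finished.

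Let $i$ and $i''$ count the jobs that finish strictly before $t_{l-1}$ and $t_l$, respectively. Let $t'$ be the launch time of the last marked job. Let $i'$ count the jobs that finish by $t'$ and strictly before $t_l$.

Each of the jobs $i+1,\dots,i'$ is either marked or was launched before $t_{l-1}$. At most $K$ are of the second kind, so $i'-i\le R+K$. If $i'<i''$, then at least $z$ marked jobs run throughout $(t',t_l)$. Their nodes are distinct and run none of the jobs $i'+1,\dots,i''$. If $i'=i''$, the hypothesis on absent nodes is vacuous. So Lemma 5 applies for every $l$.

Since $\Phi(0)=1$, we get $\Phi(i)\ge e^{-I\bar\Delta}\ge\sqrt\epsilon$ whenever the first $i$ jobs finish before $t_I$.

The increment $t_l-t_{l-1}$ is at least the $z$-th largest marked duration. Given the history at $t_{l-1}$, the marked durations are independent copies of $\tau$. Thus $t_I$ stochastically dominates a sum of $I$ independent copies of $Y$. By (9) and the law of large numbers, $\mathbb P(t_I>T)\ge0.9$ for small $\epsilon$, uniformly over algorithms.

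Let $i_T$ count the jobs finished by time $T$. By Lemma 4, with probability at least $0.9$,
$$\mathrm{dist}(w^*,W_{i_T})^2\ge2e^{-6}\kappa^{-1}\sqrt\epsilon\,\|w^*\|^2. \tag{10}$$

**Step 3: arbitrary black-box algorithms.** Write the base functions on $\mathbb R^d$ as $f_k(w)=\frac12w^\top A_kw-v_k^\top w+f_k(0)$. On matrices $Z\in\mathbb R^{d\times r}$ define
$$\tilde f_k(Z)=\tfrac12\mathrm{tr}(Z^\top A_kZ)-v_k^\top Ze_1+f_k(0).$$
This is again ridge regression with the same $L$ and $\lambda$, and its minimizer is $w^*e_1^\top$. Give the algorithm the functions $\tilde f_k\circ U$, where $U$ is a uniformly random orthogonal map of $\mathbb R^{d\times r}$, independent of the durations.

We may carry out the oracle calls of a job when it finishes, since no one else sees the answers earlier. Reveal $U$ only on the span of the queries and answers so far. Conditionally, $U$ is uniform among the orthogonal maps that agree with what has been revealed.

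When a query or the output has a new direction, the image of that direction is uniform on the unit sphere orthogonal to the known images. We generate it by projecting and normalizing a fresh standard Gaussian $d\times r$ matrix. When an answer has a new direction, its image is already determined, and only its preimage has to be drawn.

A node can finish $n$ jobs by time $T$ only if its first $n$ durations sum to at most $T$. So there is a number $n_0$, depending only on $K,B,T$ and the law of $\tau$, such that at most $n_0$ Gaussian matrices are used by time $T$ with probability at least $0.99$.

Let $\mathcal G\subseteq\mathbb R^r$ be the span of the rows of the first $n_0$ Gaussian matrices, and let $\Pi$ project onto $\mathcal G^\perp$. We have $\mathbb E\|\Pi e_1\|^2\ge1-n_0d/r$. For large $r$, therefore, $\|\Pi e_1\|^2\ge1/2$ with probability at least $0.99$.

Consider the subspace
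$$\{we_1^\top+Z:\ w\in W_i,\ \text{all rows of }Z\text{ lie in }\mathcal G\}.$$
It contains those Gaussian matrices. It is closed under the gradient and proximal maps of $\tilde f_{k(i)}$, because $(I+aA_k)^{-1}$ is a polynomial in $A_k$. By induction it contains all images revealed through job $i$, as long as at most $n_0$ Gaussian matrices have been used.

An output produced by time $T$ then has an image $we_1^\top+Z$ with $w\in W_{i_T}$. Multiplying its error on the right by $\Pi$ gives
$$\|we_1^\top+Z-w^*e_1^\top\|_F^2\ge\|w-w^*\|^2\,\|\Pi e_1\|^2 .$$
By (10), with probability at least $0.88$ any such output has relative squared error at least $e^{-6}\kappa^{-1}\sqrt\epsilon$. This exceeds $\epsilon$ when $\epsilon$ is small. The success probability averaged over $U$ is thus at most $0.12$, so some fixed $U$ has the required property. ∎

### C.5 Proof of Corollary 3 and the table

With $t=K^{1/3}H$, definition (2) gives
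$$\mathbb E\max_{k\le K}\tau_k\le t+K\,\mathbb E[\tau;\tau>t]\le t+K\Big(\frac{H^3}{t^2}+\frac HK\Big)\le3K^{1/3}H .$$
Synchronous accelerated gradient descent therefore takes expected time $O(K^{1/3}H\sqrt\kappa\log(1/\epsilon))$. Theorem 2 gives the first claim.

Theorem 2 with $\tau\equiv1$ shows that every synchronous black-box algorithm needs $\Omega(\sqrt\kappa\log(1/\epsilon)/\log K)$ rounds. When $\mathbb P(\tau>t)=t^{-a}$, a round has expected length of order $K^{1/a}$.

For $\kappa\ge K$, integrating $\min\{(\tau/h)^3,K\tau/h\}$ shows that $H$ has order $K^{(3-a)/(2a)}$ for $1<a<3$, order $(\log K)^{1/3}$ for $a=3$, and order $1$ for $a>3$. The constants depend only on $a$. Theorems 1 and 2 now give the table and the second claim. ∎
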